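# AUTOCONJUGATE FITZPATRICK FUNCTIONS AND GENERIC UNIQUENESS OF REPRESENTATIONS OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

On an infinite dimensional Banach space with separable dual, a maximal monotone operator which is generic for graph convergence has exactly one closed convex representation, and its Fitzpatrick function is autoconjugate. If the space is also reflexive, the autoconjugate functions are exactly the proper Mosco limits of these unique representations. In that case, every rule assigning a representation to each maximal monotone operator is discontinuous precisely at the operators which have more than one.

## 1. Introduction

Fitzpatrick [**10**] showed that a maximal monotone operator $M$ on a Banach space $X$ is the set on which some closed convex function on $X\times X^*$ touches the duality product from above. Such functions form an order interval, from the Fitzpatrick function $f_M$ to a largest element $p_M$ (see [**6**]). Penot [**14**] and Svaiter [**17**] proved that this interval contains an autoconjugate function, which plays for $M$ the part that $\varphi(x)+\varphi^*(x^*)$ plays for $\partial\varphi$. Explicit constructions in reflexive spaces were then given by Penot and Zălinescu [**15**] and by Bauschke and Wang [**5**].

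These results leave two questions open. The first is how much choice there is, since, as noted in [**14**], the representation need not be unique. The operators known to satisfy $f_M=p_M$ are very special. They include subdifferentials of sublinear functions and of indicator functions [**3**], skew operators [**4**] and the affine operators studied in [**18**]. Armeniakos and Daniilidis [**1**] showed that a $3$-monotone operator with this property is a subdifferential. They described these subdifferentials, in finite dimensions and under further conditions in some other spaces, by means of support and indicator functions.

The second question is whether a representation can be chosen so as to depend continuously on the operator. For subdifferentials on a reflexive space this follows from Attouch's theorem [**2**]. For general operators, the relations between the convergence of operators and that of their representations are studied in [**16**].

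We show that in infinite dimensions uniqueness is the typical case. If $X$ is infinite dimensional and $X^*$ is separable, then $f_M=p_M$ for a residual set of maximal monotone operators, in the topology of graph convergence. If $0<\dim X<\infty$, the same equality holds only on a nowhere dense set (Theorem 7).

This allows us to answer the second question when $X$ is separable, reflexive and infinite dimensional. We determine all possible Mosco limits of $f_{M_n}$ when $M_n\to M$ (Theorem 9). It follows that all rules for choosing a representation have the same points of continuity, and that none is continuous everywhere (Corollary 10). It also follows that the autoconjugate functions form the smallest class which is closed under limits and represents every maximal monotone operator (Corollary 11).

The last section deals with Hilbert spaces. On $\ell^2$, uniqueness is generic among the operators satisfying $\langle x,x^*\rangle\geqslant\gamma(\|x\|^2+\|x^*\|^2)$ on their graphs when $0<\gamma\leqslant 1/6$, and it never occurs among them when $\gamma>1/6$. It is also generic among completely continuous monotone mappings of $\ell^2$, for uniform convergence on bounded sets. Finally, every maximal monotone operator on a Hilbert space is a restriction of one with a unique representation on a larger Hilbert space.

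The closest precedents known to us are linear. Eisner and Mátrai [**9**] proved that a linear contraction of complex $\ell^2$ which is generic for the strong operator topology is a co-isometry, and every linear contraction has a co-isometric extension [**19**]. The connection is explained in Example 2.

## 2. Conjugacy and graph convergence

Let $X$ be a real Banach space and let $Z:=X\times X^*$. For $z=(x,x^*)$ and $w=(y,y^*)$ we put
$$\|z\|^2:=\|x\|^2+\|x^*\|^2,\qquad c(z):=\langle x,x^*\rangle,\qquad [z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$
Then $[z,z]=2c(z)$, $c(z-w)=c(z)+c(w)-[z,w]$ and $|[z,w]|\leqslant\|z\|\|w\|$. When $X$ is reflexive, the bracket identifies $Z$ isometrically with its dual. Operators are identified with their graphs, so that $S\subset Z$ is monotone when $c(z-w)\geqslant0$ for all $z,w\in S$. We denote by $c_S$ the function equal to $c$ on $S$ and to $+\infty$ elsewhere.

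The conjugate of a proper function $h:Z\to\mathbb R\cup\{+\infty\}$ is
$$h^D(w):=\sup_{z\in Z}\big([z,w]-h(z)\big),$$
and $h$ is *autoconjugate* if $h^D=h$. The inequality $h\geqslant h^D$ means that
$$h(z)+h(w)\geqslant[z,w]\qquad\forall z,w\in Z. \tag{1}$$
It implies that $h\geqslant c$ and that the set $\{h=c\}$ is monotone. A function is called *closed* if it is lower semicontinuous for the norm.

**Definition 1:** Let $\mathcal M$ be the set of maximal monotone subsets of $Z$. A *representation* of $M\in\mathcal M$ is a closed convex function $h\geqslant c$ which equals $c$ on $M$. We denote by $\mathcal U$ the set of those $M\in\mathcal M$ which have exactly one representation.

Let $f_M:=(c_M)^D$ and let $p_M$ be the closed convex hull of $c_M$, so that $f_M=p_M^D$. By [**10, 6**], the representations of $M$ are the closed convex functions $h$ with $f_M\leqslant h\leqslant p_M$, and each of them satisfies $\{h=c\}=M$. Thus $M\in\mathcal U$ if and only if $f_M=p_M$, and then $f_M$ is autoconjugate. If $X$ is reflexive, then $p_M=f_M^D$, and $h^D$ represents $M$ whenever $h$ does.

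We shall use three known results.

**Proposition 2.** *Let $X$ be reflexive.*

(a) ([**14**, Proposition 6]) *Every proper function satisfying* (1) *majorises an autoconjugate function.*

(b) ([**7**]) *If $q$ is autoconjugate, then $\{q=c\}\in\mathcal M$.*

(c) ([**11**]) *For every proper convex function $g\geqslant c$ there is $M\in\mathcal M$ with $f_M\leqslant g$.*

The theorem of [**11**] states that every minimal convex function above $c$ is some $f_M$. Assertion (c) follows from it by Zorn's lemma.

We give $\mathcal M$ the topology generated by the sets $\{M:M\cap V\neq\emptyset\}$, with $V$ open in $Z$. Thus $M_n\to M$ if and only if $M\subset\liminf M_n$. In that case every point of $\limsup M_n$ is monotonically related to $M$, hence belongs to $M$. So this is the usual graph convergence. When $X^*$ is separable the topology has a countable base, and semicontinuity can be tested on sequences.

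**Lemma 3.** *$\mathcal M$ is a Baire space.*

**Proof:** Let $O_0$ be a nonempty open set and let $O_1,O_2,\dots$ be dense open sets. We construct $M_j\in\mathcal M$, integers $k_0\leqslant k_1\leqslant\cdots$ and open balls $B_{j,i}$ $(1\leqslant i\leqslant k_j)$ of radii at most $2^{-j}$, centred at points of $M_j$. We require that every element of $\mathcal M$ meeting $B_{j,1},\dots,B_{j,k_j}$ belong to $O_j$, and that $\overline{B_{j,i}}\subset B_{j-1,i}$ for $i\leqslant k_{j-1}$.

Start with any $M_0\in O_0$ and suitable balls. At step $j\geqslant1$, the operators meeting all the balls $B_{j-1,i}$ form a nonempty open set, which contains some $M_j\in O_j$. Choose a small ball about a point of each set $M_j\cap B_{j-1,i}$, and add finitely many small balls defining a neighbourhood of $M_j$ contained in $O_j$.

For each $i$, the centres of the balls $B_{j,i}$ converge to a point $m_i$ lying in all of them. The points $m_i$ form a monotone set, since $c$ is continuous. Any maximal monotone extension of this set belongs to every $O_j$. ∎

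**Lemma 4.** *If $M_n\to M$, then $\operatorname{epi}p_M\subset\liminf\operatorname{epi}p_{M_n}$. Hence, if $X^*$ is separable, the functions $M\mapsto d(\xi,\operatorname{epi}p_M)$ and $M\mapsto\inf(p_M+g)$ are upper semicontinuous for each $\xi\in Z\times\mathbb R$ and each continuous $g:Z\to\mathbb R$.*

**Proof:** The lower limit is closed and convex. It contains $\operatorname{epi}c_M$ because $c$ is continuous. The second assertion follows at once from the first. ∎

For arguments of this kind see [**16**]. We now measure the failure of autoconjugacy by a quantity which involves only infima. For $\zeta\in Z$ let
$$\delta(h,\zeta):=\inf_{z\in Z}\Big(h(z)+\tfrac12\|z-\zeta\|^2\Big)+\inf_{w\in Z}\Big(h(w)+\tfrac12\|w\|^2-[\zeta,w]\Big). \tag{2}$$

**Lemma 5.** *Let $p$ be a proper closed convex function with $p\geqslant p^D$.*

(a) *One has $\delta(p,\cdot)\geqslant0$. If $\delta(p,\cdot)$ vanishes on a dense set, then $p=p^D$.*

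(b) *If $X$ is reflexive and $p=p^D$, then $\delta(p,\cdot)=0$ and both infima in* (2) *are attained.*

**Proof:** For $h$ proper, closed and convex, let $e_h(\zeta)$ denote the first infimum in (2). The function $e_h$ is finite, convex and continuous. It determines $h$, since its Fenchel conjugate on $Z^*$ is $h^*+\frac12\|\cdot\|^2$.

For all $z,w\in Z$ we have
$$p^D(z)+\tfrac12\|z-\zeta\|^2\geqslant [z,w]-p(w)+[\zeta-z,w]-\tfrac12\|w\|^2=[\zeta,w]-p(w)-\tfrac12\|w\|^2 .$$
Therefore $\delta(p,\zeta)\geqslant e_p(\zeta)-e_{p^D}(\zeta)\geqslant0$, which gives (a). Assertion (b) is Fenchel's duality theorem for $p$ and $\frac12\|\cdot-\zeta\|^2$. The infima are attained by coercivity and weak lower semicontinuity. ∎

When $X$ is a Hilbert space, identified with its dual, we shall also use the *Cayley coordinates* $u:=(x+x^*)/\sqrt2$, $v:=(x-x^*)/\sqrt2$. In these coordinates
$$\|z\|^2=\|u\|^2+\|v\|^2,\qquad c(z)=\tfrac12\big(\|u\|^2-\|v\|^2\big),\qquad [z,z']=\langle u,u'\rangle-\langle v,v'\rangle .$$
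By Minty's theorem [**12**], the elements of $\mathcal M$ are the graphs $v=Tu$ of the nonexpansive mappings $T:X\to X$. Graph convergence becomes pointwise convergence, so that $\mathcal M$ is completely metrisable when $X$ is separable. For the point $z$ with Cayley coordinates $(a,b)$ one has
$$f_M(z)-c(z)=\tfrac12\sup_{u\in X}\big(\|Tu-b\|^2-\|u-a\|^2\big). \tag{3}$$

## 3. Uniqueness of representations

The next lemma turns points lying above the graph of $c$ into midpoints of points lying on it, without losing monotonicity. We call $z$ and $w$ *orthogonal* if $[z,w]=0$.

**Lemma 6.** *Let $(z_i,\alpha_i)_{i\in I}$ be a family in $Z\times\mathbb R$ such that*
$$\alpha_i+\alpha_j\geqslant[z_i,z_j]\qquad\forall i,j\in I. \tag{4}$$
*Let $(e_i)_{i\in I}$ be pairwise orthogonal elements of $Z$, orthogonal to all the $z_j$, with $c(e_i)=\alpha_i-c(z_i)$.*

(a) *The set $S:=\{z_i\pm e_i:i\in I\}$ is monotone, and $c(z_i\pm e_i)=\alpha_i$.*

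(b) *If $S\subset N\in\mathcal M$, then $p_N(z_i)\leqslant\alpha_i$ for all $i$, and $z_i\in N$ whenever $\alpha_i=c(z_i)$.*

(c) *If $X$ is infinite dimensional and $I$ is finite, then such $e_i$ exist. They can be chosen orthogonal to any further finite subset of $Z$.*

**Proof:** (a) Orthogonality gives $c(z_i\pm e_i)=c(z_i)+c(e_i)=\alpha_i$. Taking $j=i$ in (4), we get $c(e_i)\geqslant0$. So the two points $z_i\pm e_i$, whose difference is $2e_i$, are monotonically related. For $i\neq j$, $s=z_i\pm e_i$ and $s'=z_j\pm e_j$, we have $c(s-s')=\alpha_i+\alpha_j-[z_i,z_j]\geqslant0$.

(b) The first assertion follows from the convexity of $p_N$. The second follows from it, since $p_N\geqslant c$ and $\{p_N=c\}=N$.

(c) By induction, it suffices to find, for a finite set $F\subset Z$ and a real number $\alpha$, an element $e=(x,x^*)$ orthogonal to $F$ with $c(e)=\alpha$. The common kernel of the second components of $F$ has finite codimension. Hence it contains some $x$ outside the span of the first components. Take $x^*$ vanishing on that span, with $\langle x,x^*\rangle=\alpha$. ∎

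We can now prove the main result.

**Theorem 7.** *Let $X$ be a Banach space with separable dual.*

(a) *If $X$ is infinite dimensional, then $\mathcal U$ contains a dense $G_\delta$ subset of $\mathcal M$. If $X$ is also reflexive, then $\mathcal U$ is itself a dense $G_\delta$ set.*

(b) *If $0<\dim X<\infty$, then $\mathcal U$ is nowhere dense in $\mathcal M$.*

**Proof:** (a) For $\zeta\in Z$ and $\varepsilon>0$ the set
$$O(\zeta,\varepsilon):=\{N\in\mathcal M:\delta(p_N,\zeta)<\varepsilon\}$$
is open, by Lemma 4. Let $Z_0$ be any countable dense subset of $Z$. By Lemma 5,
$$\bigcap_{\zeta\in Z_0}\ \bigcap_{n\geqslant1}O(\zeta,1/n)\subset\mathcal U, \tag{5}$$
with equality when $X$ is reflexive. In view of Lemma 3, it remains to show that $O(\zeta,\varepsilon)$ is dense. For this it suffices to show that every nonempty finite monotone set $F$ is contained in an element of $O(\zeta,\varepsilon)$.

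Let $Y$ be the common kernel of the second components of $F\cup\{\zeta\}$. The quotient $X/Y$ is finite dimensional, and its dual is the annihilator $Y^\perp$. The canonical mapping
$$\pi:X\times Y^\perp\to(X/Y)\times Y^\perp$$
preserves $c$ and the bracket, and the norm of a point is the infimum of the norms of its preimages. The set $\pi(F)$ is monotone. Proposition 2(a), applied to $c_{\pi(F)}$, gives an autoconjugate function $q_0$ on $(X/Y)\times Y^\perp$ which equals $c$ on $\pi(F)$.

Put $q:=q_0\circ\pi$ on $X\times Y^\perp$ and $q:=+\infty$ elsewhere. Then $q$ satisfies (1) and equals $c$ on $F$. Since $\zeta\in X\times Y^\perp$, minimising first over the fibres of $\pi$ and using Lemma 5(b), we get
$$\delta(q,\zeta)=\delta(q_0,\pi\zeta)=0.$$
Choose $z,w\in\operatorname{dom}q$ such that
$$q(z)+\tfrac12\|z-\zeta\|^2+q(w)+\tfrac12\|w\|^2-[\zeta,w]<\varepsilon .$$
Apply Lemma 6 to the points of $F\cup\{z,w\}$, with the values of $q$ as the numbers $\alpha_i$. We obtain $N\in\mathcal M$ with $F\subset N$, $p_N(z)\leqslant q(z)$ and $p_N(w)\leqslant q(w)$. Hence $N\in O(\zeta,\varepsilon)$.

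(b) The statement does not depend on the norm, so we may suppose that $X$ is Euclidean. The mappings $T$ with Lipschitz constant $L<1$ are dense among the nonexpansive ones. It is therefore enough to show that the operator $M$ corresponding to such a $T$ is not a limit of operators $M_n\in\mathcal U$.

Suppose that it is. The corresponding mappings $T_n$ converge to $T$ uniformly on bounded sets. Fix $(a,b)$ and choose $R$ so large that $\|Tu-b\|<R$ whenever $\|u-a\|=R$. The same holds for $T_n$ when $n$ is large. Nonexpansiveness along the rays from $a$ then gives $\|T_nu-b\|<\|u-a\|$ whenever $\|u-a\|\geqslant R$, and likewise for $T$. So the suprema (3) may be restricted to a fixed ball. Consequently $f_M$ is finite and $f_{M_n}\to f_M$ pointwise. Inequality (1) passes to the limit, and $f_M\geqslant f_M^D=p_M$. Thus $f_M=p_M$.

On the other hand, $c(m-m')\geqslant\gamma\|m-m'\|^2$ for $m,m'\in M$, where $\gamma:=(1-L^2)/(2+2L^2)>0$. Taking convex combinations in $m$ and in $m'$, and then limits, we get
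$$p_M(z)+p_M(w)-[z,w]\geqslant\gamma\|z-w\|^2\qquad\forall z,w\in Z.$$
Take $z\notin M$ and let $w$ be a subgradient of $f_M$ at $z$ with respect to the bracket. Then $f_M(z)+p_M(w)=[z,w]$, so that $w=z$ and $f_M(z)=c(z)$. This contradicts $z\notin M$. ∎

The theorem can also be read in terms of the enlargements $M^\varepsilon:=\{f_M\leqslant c+\varepsilon\}$ considered in [**6**]. Under the assumptions of (a), a generic $M$ satisfies $c(z-w)\geqslant-(\varepsilon+\eta)$ for all $\varepsilon,\eta\geqslant0$, $z\in M^\varepsilon$ and $w\in M^\eta$. For the identity of a Hilbert space, by contrast, the value $-(\sqrt\varepsilon+\sqrt\eta)^2$ is attained.

## 4. Limits of representations

In this section $X$ is separable, reflexive and infinite dimensional. A sequence $(h_n)$ of proper closed convex functions on $Z$ *Mosco converges* to a proper closed convex function $h$ if two conditions hold: $\operatorname{epi}h\subset\liminf\operatorname{epi}h_n$, and $h(z)\leqslant\liminf h_n(z_n)$ whenever $z_n\to z$ weakly. We then write $h_n\to h$. By Mosco's theorem [**13**], this implies $h_n^D\to h^D$. The following criterion is standard (see [**2**]).

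**Lemma 8.** *Let $h_n$ and $h$ be proper, closed and convex. If $\operatorname{epi}h\subset\liminf\operatorname{epi}h_n$ and $\operatorname{epi}h^D\subset\liminf\operatorname{epi}h_n^D$, then $h_n\to h$.*

**Proof:** Let $z_n\to z$ weakly and let $w\in\operatorname{dom}h^D$. Choose $w_n\to w$ with $\limsup h_n^D(w_n)\leqslant h^D(w)$. From $h_n(z_n)\geqslant[z_n,w_n]-h_n^D(w_n)$ we get $\liminf h_n(z_n)\geqslant[z,w]-h^D(w)$. Now take the supremum over $w$. ∎

**Theorem 9.** *Let $X$ be separable, reflexive and infinite dimensional. Let $M\in\mathcal M$ and let $h$ be a proper closed convex function on $Z$.*

(a) *There is a sequence $M_n\to M$ in $\mathcal M$ with $f_{M_n}\to h$ if and only if $h$ represents $M$ and $h\leqslant h^D$.*

(b) *There is such a sequence in $\mathcal U$ if and only if $h$ is an autoconjugate representation of $M$.*

**Proof:** Suppose that $M_n\to M$ and $f_{M_n}\to h$. The first condition in the definition of Mosco convergence gives $h\geqslant c$. The second gives $h\leqslant c$ on $M$. Moreover $p_{M_n}\to h^D$. Since $f_{M_n}\leqslant p_{M_n}$, we get $h\leqslant h^D$, with equality if all the $M_n$ belong to $\mathcal U$.

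Conversely, let $h$ represent $M$, with $h\leqslant h^D$. Choose a dense sequence $(w_i,\beta_i)$ in $\operatorname{epi}h$ and a dense sequence $(z_i,\alpha_i)$ in $\operatorname{epi}h^D$. Since $h^D$ represents $M$, we may arrange that the points $z_i$ with $\alpha_i=c(z_i)$ form a dense subset of $M$. Condition (4) holds, because
$$\alpha_i+\alpha_j\geqslant h^D(z_i)+h(z_j)\geqslant[z_i,z_j].$$

Fix $n$. Let $S$ be the set given by Lemma 6 for the indices $i\leqslant n$, with the $e_i$ also orthogonal to $w_1,\dots,w_n$. Let $C$ be the convex hull of the points $(w_i,\beta_i)$, $i\leqslant n$, and let $\widehat S:=\{(s,c(s)):s\in S\}$. Since $C\subset\operatorname{epi}h$, for $(w,\beta)\in C$ and $s=z_i\pm e_i$ we have
$$2\beta\geqslant[w,w],\qquad \beta+c(s)=\beta+\alpha_i\geqslant[w,z_i]=[w,s].$$
So the family consisting of $\widehat S$ and of any one point of $C$ satisfies (4). By bilinearity, every convex combination $(z,\alpha)$ of a family satisfying (4) has $2\alpha\geqslant[z,z]$. Every point of $\operatorname{conv}(C\cup\widehat S)$ is a combination of this kind. Hence the convex function
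$$g(z):=\inf\{\alpha:(z,\alpha)\in\operatorname{conv}(C\cup\widehat S)\}$$
majorises $c$.

Proposition 2(c) gives $N_n\in\mathcal M$ with $f_{N_n}\leqslant g$. As $g\leqslant c$ on $S$, we have $S\subset N_n$. For $i\leqslant n$ it follows that
$$f_{N_n}(w_i)\leqslant\beta_i,\qquad p_{N_n}(z_i)\leqslant\alpha_i,$$
and that $z_i\in N_n$ if $\alpha_i=c(z_i)$. Therefore $N_n\to M$, and $f_{N_n}\to h$ by Lemma 8. This proves (a).

Suppose in addition that $h=h^D$. Let $O_n$ be the set of $N\in\mathcal M$ such that $d((z_i,\alpha_i),\operatorname{epi}p_N)<1/n$ for all $i\leqslant n$, and $d(z_i,N)<1/n$ for those $i\leqslant n$ with $\alpha_i=c(z_i)$. This set is open by Lemma 4, and it contains $N_n$. By Theorem 7 there is $M_n\in O_n\cap\mathcal U$. Then $M_n\to M$. Since $f_{M_n}=f_{M_n}^D=p_{M_n}$, Lemma 8 gives $f_{M_n}\to h$. ∎

**Corollary 10.** *Let $X$ be as in Theorem 9. For each $N\in\mathcal M$ let $h_N$ be a representation of $N$, chosen in any way. For $M\in\mathcal M$ the following assertions are equivalent:*

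(a) *$h_{M_n}\to h_M$ whenever $M_n\to M$;*

(b) *$M$ has only one autoconjugate representation;*

(c) *$M\in\mathcal U$.*

**Proof:** (a)$\Rightarrow$(b). Let $q$ be an autoconjugate representation of $M$; one exists by Proposition 2(a). Take $M_n\in\mathcal U$ as in Theorem 9(b). Then $h_{M_n}=f_{M_n}\to q$, so that $q=h_M$.

(b)$\Rightarrow$(c). Let $q$ be the autoconjugate representation and let $z\in\operatorname{dom}f_M$. Consider the function equal to $f_M$ on $M\cup\{z\}$ and to $+\infty$ elsewhere. It satisfies (1), by the definition of $f_M$ and the inequality $f_M\geqslant c$. So it majorises an autoconjugate function, which represents $M$ and must be $q$. Thus $q(z)\leqslant f_M(z)$. It follows that $q=f_M$, and $p_M=f_M^D=f_M$.

(c)$\Rightarrow$(a). Both $h_{M_n}$ and $h_{M_n}^D$ are majorised by $p_{M_n}$, while $h_M=h_M^D=p_M$. Apply Lemmas 4 and 8. ∎

**Example 1.** The duality mapping $J$ of $X$ is represented by $\frac12\|\cdot\|^2$, whereas
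$$f_J(x,0)\leqslant\sup_{t\geqslant0}\big(t\|x\|-t^2\big)=\tfrac14\|x\|^2 .$$
So $J\notin\mathcal U$, and every rule $N\mapsto h_N$ is discontinuous at $J$. In particular, the rule which assigns $\varphi(x)+\varphi^*(x^*)$ to $\partial\varphi$ cannot be extended to a continuous choice of representations on $\mathcal M$.

Although no continuous choice exists, the class of all autoconjugate functions is singled out by a minimality property.

**Corollary 11.** *Let $X$ be as in Theorem 9. Consider the classes of proper closed convex functions on $Z$ which contain a representation of every $M\in\mathcal M$ and which contain the proper Mosco limits of their sequences. The class of autoconjugate functions is the smallest of them.*

**Proof:** It is such a class, by Proposition 2(a) and Mosco's theorem. Any such class contains $f_M$ for every $M\in\mathcal U$. By Proposition 2(b) and Theorem 9(b), it therefore contains every autoconjugate function. ∎

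## 5. The case of Hilbert spaces

We first show that generic uniqueness persists under growth conditions, up to a sharp threshold. For $0<\gamma<1/2$ let
$$\mathcal M_\gamma:=\{M\in\mathcal M:\ c(z)\geqslant\gamma\|z\|^2\ \ \forall z\in M\}.$$
This is a nonempty closed subset of $\mathcal M$. Its elements are coercive and bounded on bounded sets. Their Fitzpatrick functions are majorised by $\|\cdot\|^2/(4\gamma)$, hence finite and continuous.

**Theorem 12.** *Let $X=\ell^2$. If $0<\gamma\leqslant1/6$, then $\mathcal U\cap\mathcal M_\gamma$ is a dense $G_\delta$ subset of $\mathcal M_\gamma$. If $1/6<\gamma<1/2$, it is empty.*

**Proof:** We use Cayley coordinates. Put $\kappa:=4\gamma/(1-2\gamma)$, so that $\gamma\leqslant1/6$ if and only if $\kappa\leqslant1$. Define $k(0,v):=\|v\|^2/(2\kappa)$, and $k(u,v):=+\infty$ for $u\neq0$. Then
$$k^D(u,v)=\tfrac\kappa2\|v\|^2,$$
so that $k\geqslant k^D$ if and only if $\kappa\leqslant1$. Since $\|z\|^2=2c(z)+2\|v\|^2$, the inequality $c(z)\geqslant\gamma\|z\|^2$ is equivalent to $c(z)\geqslant k^D(z)$. Hence $M\in\mathcal M_\gamma$ if and only if $c_M\geqslant k^D$, that is, $f_M\leqslant k$.

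If $M\in\mathcal U\cap\mathcal M_\gamma$, then $k^D\leqslant f_M^D=f_M\leqslant k$. So $\kappa\leqslant1$, which proves the second assertion.

Now let $\kappa\leqslant1$. Let $S$ be a nonempty monotone set on which $c\geqslant k^D$. Then $\min(c_S,k)$ satisfies (1), so it majorises an autoconjugate function $q_S$. Conjugating, we get $q_S\geqslant k^D$. By Proposition 2(b), the set $\{q_S=c\}$ is an element of $\mathcal M_\gamma$ containing $S$.

Let $\zeta\in Z$, let $F$ be a nonempty finite subset of an element of $\mathcal M_\gamma$, and put $q:=q_F$. Let $z$ and $w$ attain the two infima in $\delta(q,\zeta)=0$. Apply Lemma 6 to $F\cup\{z,w\}$ with the values of $q$. We take $e_i=(\xi_i,0)$, where the $\xi_i$ are perpendicular to each other and to the $u$-components of all these points, and $\frac12\|\xi_i\|^2=q(z_i)-c(z_i)$. Then
$$c(z_i\pm e_i)=q(z_i)\geqslant k^D(z_i)=k^D(z_i\pm e_i).$$
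By the preceding paragraph, the resulting monotone set is contained in some $N\in\mathcal M_\gamma$. Lemma 6(b) gives $F\subset N$ and $\delta(p_N,\zeta)=0$.

Thus each set $O(\zeta,\varepsilon)\cap\mathcal M_\gamma$ is open and dense in the completely metrisable space $\mathcal M_\gamma$. The conclusion follows from equality in (5). ∎

Next we consider single-valued operators and a stronger topology. Let $\mathcal K$ be the set of monotone mappings $A:\ell^2\to\ell^2$ which are *completely continuous*, that is, which transform weakly convergent sequences into norm convergent ones. With the topology of uniform convergence on bounded sets, $\mathcal K$ is completely metrisable. Continuous monotone mappings defined on the whole space are maximal monotone, and the inclusion $\mathcal K\subset\mathcal M$ is continuous.

**Theorem 13.** *The strictly monotone mappings which have exactly one representation form a residual subset of $\mathcal K$.*

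**Proof:** Let $(b_j)$ be the canonical basis and let $P_k$ be the orthogonal projection onto $E_k:=\operatorname{span}\{b_1,\dots,b_k\}$. In (5) we take $Z_0\subset\bigcup_kE_k\times E_k$. We first show that $O(\zeta,\varepsilon)\cap\mathcal K$ is dense in $\mathcal K$ for $\zeta\in Z_0$ and $\varepsilon>0$.

Let $A\in\mathcal K$. If $x_k\to x$ weakly along a subsequence, then $P_kx_k\to x$ weakly, so that $Ax_k$ and $P_kAP_kx_k$ both tend to $Ax$ along it. Hence $P_kAP_k\to A$ uniformly on bounded sets. It is therefore enough to approximate $A_0P_k$, where $A_0:E_k\to E_k$ is continuous and monotone and $\zeta\in E_k\times E_k$.

Let $q$ be an autoconjugate representation of $A_0$ on $E_k\times E_k$, and let $z,w\in E_k\times E_k$ attain the infima in $\delta(q,\zeta)=0$. Choose multiples $e$ of $(b_{k+1},b_{k+1})$ and $e'$ of $(b_{k+2},b_{k+2})$ such that
$$c(e)=q(z)-c(z),\qquad c(e')=q(w)-c(w).$$
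By Lemma 6(a), with zero vectors attached to the points of the graph of $A_0$, the union of this graph with $\{z\pm e,\,w\pm e'\}$ is monotone. Let $N$ be a maximal monotone operator on $E_{k+2}$ containing it.

For $\lambda>0$ put $L_\lambda(x,x^*):=(x+\lambda x^*,x^*)$. The set $L_\lambda N$ is the graph of the Yosida approximation $N_\lambda$, a Lipschitz monotone mapping of $E_{k+2}$. It satisfies $\|N_\lambda x\|\leqslant\|A_0x\|$ for $x\in E_k$. For $0<t\leqslant1$ define
$$R_t:=P_k+t(P_{k+2}-P_k),\qquad G_{\lambda,t}:=R_tN_\lambda R_t\in\mathcal K .$$
On $E_{k+2}\times E_{k+2}$, the linear mapping $(x,x^*)\mapsto(R_t^{-1}x,R_tx^*)$ preserves $c$, fixes each point of $E_k\times E_k$, and sends $L_\lambda N$ into the graph of $G_{\lambda,t}$. The images of the two points $L_\lambda(z\pm e)$ have midpoint $L_\lambda z$. Hence
$$p_{G_{\lambda,t}}(L_\lambda z)\leqslant\tfrac12c\big(L_\lambda(z+e)\big)+\tfrac12c\big(L_\lambda(z-e)\big).$$
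The right side does not depend on $t$, and it tends to $q(z)$ as $\lambda\to0$. The same argument applies to $w$. So $G_{\lambda,t}\in O(\zeta,\varepsilon)$ for all small $\lambda$ and all $t$.

As $t\to0$, $G_{\lambda,t}\to P_kN_\lambda P_k$ uniformly on bounded sets. It remains to check that $P_kN_\lambda\to A_0$ uniformly on bounded subsets of $E_k$ as $\lambda\to0$. Let $x_j\to x$ in $E_k$ and $\lambda_j\to0$. The sequence $y_j:=N_{\lambda_j}x_j$ is bounded, and $(x_j-\lambda_jy_j,y_j)\in N$. So $(x,y)\in N$ for each cluster point $y$ of $(y_j)$. Then $(x,P_ky)$ is monotonically related to the graph of $A_0$, and maximality gives $P_ky=A_0x$. This proves the density. Consequently $\mathcal U\cap\mathcal K$ is residual in $\mathcal K$.

Finally, let $Bx:=\sum_j2^{-j}\langle x,b_j\rangle b_j$. Let $K_n$ be the set of pairs $(x,y)$ with $\|x\|,\|y\|\leqslant n$ and $\langle B(x-y),x-y\rangle\geqslant1/n$. The mappings $A\in\mathcal K$ with $\inf_{K_n}\langle Ax-Ay,x-y\rangle>0$ form an open set. It is dense, since it contains $A+tB$ for all $A\in\mathcal K$ and $t>0$. A mapping belonging to all these sets is strictly monotone. ∎

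Our last result shows that an operator with a unique representation can behave in an arbitrary way on an invariant subspace. The method of iterated extension is modelled on the construction of maximal dilations by Dritschel and McCullough [**8**].

**Theorem 14.** *Let $M$ be a maximal monotone operator on a Hilbert space $H$, and let $q$ be an autoconjugate representation of $M$. There exist a Hilbert space $H'\supset H$, separable if $H$ is, and a maximal monotone operator $M'$ on $H'$ with exactly one representation, such that $f_{M'}=q$ on $H\times H$. In particular $M'\cap(H\times H)=M$, and the resolvents of $M$ are the restrictions to $H$ of those of $M'$.*

**Proof:** We construct Hilbert spaces $H=H_0\subset H_1\subset\cdots$ and autoconjugate functions $q_k$ on $Z_k:=H_k\times H_k$, starting from $q_0:=q$.

Given $q_k$, choose a family $(z_i,\alpha_i)_{i\in I}$ which is dense in $\operatorname{epi}q_k$, with $I$ countable if $H_k$ is separable. Let $H_{k+1}:=H_k\oplus\ell^2(I)$, let $(b_i)$ be the canonical basis of $\ell^2(I)$, and put
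$$e_i:=\big(\alpha_i-c(z_i)\big)^{1/2}(b_i,b_i).$$
By Lemma 6(a), the set $S_k:=\{z_i\pm e_i:i\in I\}$ is monotone. Moreover, by convexity and density, every closed convex function which is at most $c$ on $S_k$ is at most $q_k$ on $Z_k$. Using Proposition 2(a), choose an autoconjugate function $q_{k+1}\leqslant c_{S_k}$ on $Z_{k+1}$. Then $q_{k+1}\leqslant q_k$ on $Z_k$.

It follows that $S_0\cup\dots\cup S_k\subset\{q_{k+1}=c\}$, so that $\bigcup_kS_k$ is monotone. Let $H'$ be the completion of $\bigcup_kH_k$, and let $M'$ be a maximal monotone operator on $H'$ containing all the $S_k$. Then $p_{M'}\leqslant q_k$ on $Z_k$ for every $k$.

Let $w\in H'\times H'$ and let $w_k\in Z_k$ be obtained by projecting both components orthogonally onto $H_k$. Then
$$f_{M'}(w)\geqslant\sup_{z\in Z_k}\big([z,w]-q_k(z)\big)=q_k(w_k)\geqslant p_{M'}(w_k).$$
Since $w_k\to w$ and $p_{M'}$ is closed, we get $f_{M'}=p_{M'}$. For $w\in Z_0$, the same inequalities with $k=0$ give $f_{M'}(w)=q(w)$. The assertion on resolvents follows from the inclusion $M\subset M'$ and Minty's theorem. ∎

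**Example 2.** Let $M$ correspond to a linear contraction $T$ of a Hilbert space. Then $p_M=c_M$, so that $M\in\mathcal U$ if and only if the supremum in (3) is infinite whenever $b\neq Ta$. If $TT^*=I$, this is seen by taking $u=a+tT^*(Ta-b)$ with $t\to+\infty$. If $TT^*\neq I$, take $a=0$ and $b=(I-TT^*)y\neq0$. Then $T^*b=(I-T^*T)T^*y$, and the supremum is finite by the Cauchy–Schwarz inequality for $I-T^*T$. Thus the linear elements of $\mathcal U$ correspond exactly to the co-isometries (compare [**18**]). In this sense, Theorems 7 and 14 are nonlinear counterparts of the results of [**9**] and [**19**] quoted in the introduction.

## References

[1] S. Armeniakos and A. Daniilidis, 'Characterizing maximal monotone operators with unique representation', (preprint, 2025).

[2] H. Attouch, *Variational convergence for functions and operators* (Pitman, Boston, 1984).

[3] S. Bartz, H.H. Bauschke, J.M. Borwein, S. Reich and X. Wang, 'Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative', *Nonlinear Anal.* **66** (2007), 1198–1223.

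[4] H.H. Bauschke, J.M. Borwein and X. Wang, 'Fitzpatrick functions and continuous linear monotone operators', *SIAM J. Optim.* **18** (2007), 789–809.

[5] H.H. Bauschke and X. Wang, 'The kernel average for two convex functions and its application to the extension and representation of monotone operators', *Trans. Amer. Math. Soc.* **361** (2009), 5947–5965.

[6] R.S. Burachik and B.F. Svaiter, 'Maximal monotone operators, convex functions and a special family of enlargements', *Set-Valued Anal.* **10** (2002), 297–316.

[7] R.S. Burachik and B.F. Svaiter, 'Maximal monotonicity, conjugation and the duality product', *Proc. Amer. Math. Soc.* **131** (2003), 2379–2383.

[8] M.A. Dritschel and S.A. McCullough, 'Boundary representations for families of representations of operator algebras and spaces', *J. Operator Theory* **53** (2005), 159–167.

[9] T. Eisner and T. Mátrai, 'On typical properties of Hilbert space operators', *Israel J. Math.* **195** (2013), 247–281.

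[10] S. Fitzpatrick, 'Representing monotone operators by convex functions', in *Functional Analysis and Optimization*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (Australian National University, Canberra, 1988), pp. 59–65.

[11] J.-E. Martínez-Legaz and B.F. Svaiter, 'Minimal convex functions bounded below by the duality product', *Proc. Amer. Math. Soc.* **136** (2008), 873–878.

[12] G.J. Minty, 'Monotone (nonlinear) operators in Hilbert space', *Duke Math. J.* **29** (1962), 341–346.

[13] U. Mosco, 'On the continuity of the Young–Fenchel transform', *J. Math. Anal. Appl.* **35** (1971), 518–535.

[14] J.-P. Penot, 'Autoconjugate functions and representations of monotone operators', *Bull. Austral. Math. Soc.* **67** (2003), 277–284.

[15] J.-P. Penot and C. Zălinescu, 'Some problems about the representation of monotone operators by convex functions', *ANZIAM J.* **47** (2005), 1–20.

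[16] J.-P. Penot and C. Zălinescu, 'On the convergence of maximal monotone operators', *Proc. Amer. Math. Soc.* **134** (2006), 1937–1946.

[17] B.F. Svaiter, 'Fixed points in the family of convex representations of a maximal monotone operator', *Proc. Amer. Math. Soc.* **131** (2003), 3851–3859.

[18] B.F. Svaiter, 'Non-enlargeable operators and self-cancelling operators', *J. Convex Anal.* **17** (2010), 309–320.

[19] B. Sz.-Nagy and C. Foiaş, *Harmonic analysis of operators on Hilbert space* (North-Holland, Amsterdam, 1970).
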